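# Facets of the weak order polytope with few fixed alternatives: a complete list for two and the growth rate for more

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak order polytope is the convex hull of the characteristic vectors of all rankings of $n$ alternatives in which ties are allowed. Escobedo and Yasmin obtained five classes of its facet defining inequalities (FDIs) by singling out one or two fixed alternatives, treating all others alike, and using the coefficients $0,\pm1$. This paper asks what the same symmetry permits when the coefficients are arbitrary. For two fixed alternatives and every $n\ge5$, we list all the facets. Apart from three axiomatic inequalities, they are indexed by the integer points of two explicit regions of $\mathbb R^4$, and their total number is exactly $(n-2)(2n^3-29n+39)/6-14$. For any $k\ge2$ fixed alternatives, we prove that the number of facets is $\Theta(n^{2k})$. We also show that the integrality behind the classification fails as soon as $k=3$, where every denominator occurs.

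## 1. Introduction

Ordering polytopes are the feasible regions of rank aggregation problems, and they also describe the predictions of probabilistic models of choice. When ties are allowed, the relevant one is the weak order polytope $P^n_{WO}$. Its FDIs serve as cutting planes in the first setting and as testable conditions in the second.

Complete lists of FDIs are known for $n=4$ (Fiorini and Fishburn, 2004) and $n=5$ (Regenwetter and Davis-Stober, 2012). For general $n$, Doignon and Fiorini (2001) determined which of the clique partitioning facets of Grötschel and Wakabayashi (1990) lift to facets of $P^n_{WO}$. Doignon and Rexhep (2016) classified the FDIs with coefficients $0,\pm1$ for three other ordering polytopes, but considered this task out of reach for weak orders.

Escobedo and Yasmin (2020) studied a different restriction. Their inequalities distinguish one or two *fixed* alternatives and are symmetric in all the others. They examined six classes with coefficients $0,\pm1$, named T1 and T2-0 to T2-4, and showed that all but T2-0 define facets for every $n\ge4$. This suggests dropping the restriction on the coefficients and keeping only the symmetry. *What are all the facets with $k$ fixed alternatives, and how many are there?* These inequalities form a space whose dimension does not depend on $n$, so it is not evident whether the answer grows with $n$ at all.

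Our contributions are the following. We determine all facets with two fixed alternatives (Theorem 2). For a given fixed pair there are about $n^4/3$ of them, of which the five classes above supply ten. We prove that the number of facets with $k\ge2$ given fixed alternatives has order exactly $n^{2k}$ (Theorem 4). Finally, we show that two is the largest number of fixed alternatives for which the coefficient shared by the unfixed pairs must divide all the other coefficients (Theorem 5).

Some ingredients have precedents. Searching for symmetric facets in the invariant subspace is an established computational method (Dutour, 2002; Bancal, Gisin and Pironio, 2010), and condition (R1) below is its necessary condition. The inequalities in our list that involve only ties are weighted 2-partition inequalities, of a kind studied for clique partitioning by Oosten, Rutten and Spieksma (2001). We claim no novelty for those particular inequalities.

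Section 2 sets up notation. Section 3 describes all symmetric valid inequalities (VIs) and their ranking structures. Section 4 proves the main results, with one proof deferred to the appendix. Section 5 gives consequences and a conjecture.

## 2. Notation, Definitions, and Preliminary Facts

Let $N=[n]$ and write $r^+=\max\{r,0\}$. A weak order on $N$ has $x_{ij}=1$ if $i\succeq j$ and $x_{ij}=0$ otherwise. Strict preferences and ties are indicated by
$$p_{ij}=1-x_{ji},\qquad t_{ij}=1-p_{ij}-p_{ji}.$$
The polytope $P^n_{WO}$ is full-dimensional. Hence the nonempty face of a VI $\psi\ge0$, with $\psi\neq0$ affine, is a facet exactly when every affine function vanishing on it is a multiple of $\psi$.

Let $K=[k]$ be the set of fixed alternatives and $U=N\setminus K$ the set of unfixed ones. We assume throughout that $m=|U|\ge3$.

**Definition 1.** A facet has *Type $k$* if it is invariant under all permutations of $U$. The number of such facets is $f_k(n)$.

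A function $\psi$ defining a Type $k$ facet is itself invariant, since a finite group cannot rescale it by a positive factor other than 1. Every invariant affine function can be written uniquely as
$$\psi=\gamma\,t(U)+\sum_{j\in U}c_\theta(j)-\phi,\qquad c_\theta(j)=\sum_{i\in K}(\alpha_i p_{ji}+\beta_i p_{ij}).$$
Here $t(U)$ is the sum of $t_{jj'}$ over unordered pairs in $U$, and $\phi$ is an affine function of the variables on $K$. We call $\theta=(\alpha,\beta)\in\mathbb R^{2k}$ the *profile* and $c_\theta(j)$ the *cost* of $j$, and we set $\delta=\beta-\alpha$. When $\psi\ge0$ is written as $\pi x\le\pi_0$, the coefficients of $x_{ij}$, $x_{ji}$ and $x_{jj'}$ are $\alpha_i$, $\beta_i$ and $-\gamma$, for $i\in K$ and $j,j'\in U$.

**Lemma 1 (Lifting Lemma; Fiorini and Fishburn, 2004).** *An FDI of $P^n_{WO}$, extended by zero coefficients, is an FDI of $P^{n+1}_{WO}$.*

**Lemma 2.** *If $\psi\ge0$ defines a Type $k$ facet and $\gamma\le0$, then $\gamma=0$ and $\theta=0$.*

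*Proof.* Take a weak order on the facet and tie all unfixed alternatives with one of least cost. This cannot increase $\psi$, so by validity it leaves $\psi$ unchanged. Thus $c_\theta(j)-c_\theta(j')$ vanishes on the facet for $j,j'\in U$, and so does $p_{jj'}$ if $\gamma<0$. The first function is not invariant unless $\theta=0$, and the second is never invariant. A function that is not invariant is not a multiple of $\psi$. ∎

The facets in Lemma 2 come from facets of $P^k_{WO}$. All other Type $k$ facets are called *proper*, and we scale them so that $\gamma=1$.

## 3. Valid Inequalities and Their Ranking Structures

We consider the inequalities
$$t(U)+\sum_{j\in U}c_\theta(j)\ \ge\ \phi. \tag{1}$$
Let $W$ be a weak order on $K$. In an extension of $W$ to $N$, each unfixed alternative occupies a *position*. This is either a bucket (equivalence class) of $W$, or a *gap* before, between or after the buckets. The cost of the alternative depends only on its position $z$, and we write it as $c_\theta(z)$.

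Placing $r$ unfixed alternatives in a bucket creates $0+1+\dots+(r-1)$ ties in $U$, whereas alternatives in a gap can be left untied. We therefore regard a bucket $B$ as offering one *seat* at each of the prices $c_\theta(B),c_\theta(B)+1,\dots$, and a gap $z$ as offering unlimited seats at price $c_\theta(z)$. Let $g_\theta(W)$ be the total price of the $m$ cheapest seats.

**Definition 2.** Let $\mu_W$ be the least cost of a gap of $W$.

- The *depth* of a bucket $B$ is $h_B=\mu_W-c_\theta(B)$.
- The *load* of $W$ is $L_W=\sum_B\lceil h_B\rceil^+$. The order $W$ is *loose* if $L_W<m$ and *crowded* otherwise.
- The *marginal positions* of $W$ are the gaps of cost $\mu_W$ and the buckets whose depth is a nonnegative integer.

Put $G(h)=\sum_{s\in\mathbb Z_{\ge0}}(h-s)^+$, so that $G(h)=h(h+1)/2$ for integers $h\ge-1$. An extension of $W$ is *optimal* if it minimizes the left side of (1).

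**Theorem 1 (Type $k$ VI).** *Inequality (1) is valid if and only if $\phi(W)\le g_\theta(W)$ for every $W$. Its face is then generated by the optimal extensions of the **tight** orders, namely those with $\phi(W)=g_\theta(W)$.*

*If $W$ is crowded, its optimal extensions use only buckets of positive depth. If $W$ is loose, they are obtained as follows. Put $\lceil h_B\rceil^+$ unfixed alternatives in each bucket $B$. Distribute the $m-L_W$ **spare** alternatives among the marginal positions, adding at most one to each bucket and leaving those in gaps untied. In the loose case,*
$$g_\theta(W)=m\mu_W-\sum_B G(h_B). \tag{2}$$

*Proof.* The optimal extensions are those that use $m$ cheapest seats and have no ties inside gaps. Exactly $L_W$ seats are cheaper than $\mu_W$, and their total discount from $\mu_W$ is $\sum_BG(h_B)$. Seats of price exactly $\mu_W$ are offered by the marginal positions, one by each marginal bucket. ∎

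For $k=2$, put $\tau=\alpha_1+\alpha_2$. Table 1 lists the relevant data. Each depth is a linear form in $\theta$, measured from the indicated gap.

**Table 1.** Gap costs and depths for two fixed alternatives when $\delta_1\ge|\delta_2|$.

| $W$ | Gap costs, top to bottom | A cheapest gap | Depths, top to bottom |
|---|---|---|---|
| $1\succ2$ | $\tau,\ \tau+\delta_1,\ \tau+\delta_1+\delta_2$ | top | $\alpha_1,\ \alpha_2-\delta_1$ |
| $1\approx2$ | $\tau,\ \tau+\delta_1+\delta_2$ | top | $\tau$ |
| $2\succ1$, if $\delta_2\ge0$ | $\tau,\ \tau+\delta_2,\ \tau+\delta_1+\delta_2$ | top | $\alpha_2,\ \alpha_1-\delta_2$ |
| $2\succ1$, if $\delta_2<0$ | $\tau,\ \tau+\delta_2,\ \tau+\delta_1+\delta_2$ | middle | $\alpha_2+\delta_2,\ \alpha_1$ |

## 4. Deriving the Facet Defining Inequalities

### 4.1. Building Blocks

Our first lemma replaces the construction of $n(n-1)$ affinely independent points by three conditions.

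**Lemma 3.** *Let (1) be valid, with face $F$. It is an FDI if the following conditions hold.*

- **(R1)** *If $\sum_{j\in U}c_{\theta'}(j)=\phi'$ on $F$, where $\phi'$ is an affine function of the variables on $K$, then $\theta'=0$ and $\phi'=0$.*
- **(R2)** *If $c_{\theta'}(j)=c_{\theta'}(j')$ on $F$ for all $j,j'\in U$, then $\theta'=0$.*
- **(R3)** *Some loose tight $W$ has two buckets of positive integer depth, or has one such bucket and $L_W\le m-2$.*

*Moreover, (R1) is necessary.*

*Proof.* Condition (R1) says that the only invariant affine functions vanishing on $F$ are the multiples of $\psi$. It is therefore necessary. For sufficiency, we show that every affine function $\chi$ vanishing on $F$ is invariant.

Fix distinct $j,j'\in U$, and let $\eta$ be $\chi$ minus its image under their transposition. Then $\eta$ vanishes on $F$ and has the form
$$\eta=c_{\theta'}(j)-c_{\theta'}(j')+\rho\,(p_{jj'}-p_{j'j})+\sum_{l\in U\setminus\{j,j'\}}\big[u_l(p_{jl}-p_{j'l})+v_l(p_{lj}-p_{lj'})\big].$$
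Suppose that $j\succ j'$. The summand of $l$ equals $-v_l$ if $l\approx j$, equals $u_l$ if $l\approx j'$, equals $u_l-v_l$ if $l$ lies strictly between them, and equals $0$ otherwise. If any three of these four numbers agree, then $u_l=v_l=0$.

Take $W$ from (R3), make $l$ spare, and keep all unnamed spare alternatives in a cheapest gap.

- If there are two buckets as in (R3), put $j$ and $j'$ in them. Then $l$ can join either bucket or a cheapest gap.
- Otherwise, put one of $j,j'$ in the bucket, and make the other a spare alternative in a cheapest gap. Then $l$ can join the bucket, or sit next to the other alternative on either side.

Since $F$ is invariant, we may assign the labels so that $j\succ j'$. In both cases we obtain three points of $F$ that differ only in the placement of $l$ and realize three of the four situations. Hence $u_l=v_l=0$ for every $l$.

With $l$ in a gap, the same construction gives three mutually untied unfixed alternatives. Let $c_1,c_2,c_3$ be their costs under $\theta'$, in ranking order. Any two of them can be labeled $j\succ j'$, so $c_a-c_b+\rho=0$ for all $a<b$. This forces $\rho=0$. Now (R2) and the invariance of $F$ give $\theta'=0$, so $\eta=0$. ∎

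**Lemma 4.** *Suppose that the tight orders affinely span $\mathbb R^{k(k-1)}$. Suppose also that $\theta'=0$ is the only profile whose cost is constant on the marginal positions of each loose tight order. Then (R1) and (R2) hold.*

*Proof.* For a loose tight $W$, move one spare alternative through the marginal positions, keeping the other spare alternatives in a cheapest gap. Under the hypothesis of either (R1) or (R2), its cost under $\theta'$ does not change. Thus $\theta'=0$. In (R1), $\phi'$ then vanishes on an affinely spanning set. ∎

### 4.2. The Complete List for Two Fixed Alternatives

For $k=2$, define
$$\mu=\min\{\alpha_1+\alpha_2,\ \beta_1+\beta_2\},\qquad 
\nu=\begin{cases}\min\{|\delta_1|,|\delta_2|\}&\text{if }\delta_1\delta_2>0,\\0&\text{otherwise.}\end{cases}$$

**Theorem 2 (all Type 2 FDIs).** *Let $n\ge5$ and $q=n-3$. The Type 2 facets of $P^n_{WO}$ are given by $p_{12}\ge0$, $p_{21}\ge0$, $t_{12}\ge0$, and the inequalities*
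$$t(U)+\sum_{j\in U}c_\theta(j)\ \ge\ g_{12}\,p_{12}+g_{21}\,p_{21}+g_0\,t_{12}, \tag{3}$$
*where $\theta\in\mathbb Z^4\setminus q\mathbb Z^4$ satisfies one of the following.*

- **(I)** *All four entries of $\theta$ lie in $[0,\mu]$, and $\mu-\nu\le q$.*
- **(II)** *For some labeling $\{i,i'\}=\{1,2\}$ and some $w\le q$, we have $\alpha_i=\beta_i=w$, $\ -w\le\min\{\alpha_{i'},\beta_{i'}\}<0$, and $|\delta_{i'}|\le w$.*

*With $\mu_{ii'}=\min\{\mu,\ \beta_i+\alpha_{i'}\}$, the coefficients are*
$$g_{ii'}=m\mu_{ii'}-G(\mu_{ii'}-\alpha_{i'})-G(\mu_{ii'}-\beta_i),\qquad g_0=\sum_{s=0}^{m-1}\min\{s,\mu\}.$$
*Distinct profiles give distinct facets.*

*Proof.* The polytope $P^2_{WO}$ is a triangle. Its three facets give the three axiomatic inequalities, by Lemmas 1 and 2. On a proper facet, all three orders on $K$ are tight, since otherwise one of $p_{12},p_{21},t_{12}$ would vanish on it. So $\phi=g_\theta$, and the facet is determined by its profile. Conversely, every function on the three orders is affine, so $\phi=g_\theta$ gives a VI for every real $\theta$. We must decide when this VI is an FDI. Note that $q=m-1$.

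Exchanging the fixed alternatives preserves the statement. So does reversing all rankings, which exchanges $\alpha$ and $\beta$. We may therefore assume that $\delta_1\ge|\delta_2|$, and that $\alpha_2\ge\alpha_1$ if $\delta=0$. Then $\mu=\tau$ and $\nu=\delta_2^+$, and the two conditions become
$$\text{(I}'\text{)}\qquad \alpha_2\ge\delta_1,\quad \alpha_1\ge\delta_2^+,\quad \tau-\delta_2^+\le q;$$
$$\text{(II}'\text{)}\qquad \delta_2=0,\quad \delta_1\le\alpha_2\le q,\quad -\alpha_2\le\alpha_1<0.$$

In Steps 1 and 2 we assume that the VI is an FDI. Requiring $\sum_jc_{\theta'}(j)$ to be constant on the optimal extensions of $W$ imposes linear equations on $\theta'$. By (R1), the equations from the three orders have rank four. A loose order imposes that $c_{\theta'}$ be constant on its marginal positions. The order $1\approx2$ imposes nothing if it is crowded. A crowded strict order imposes at most one equation, and does so only if both depths are positive and its load exceeds $m$.

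*Step 1: crowded orders impose no equation.* Suppose that a crowded strict order $W$ imposes one. Its load is at least $m+1$, so its depths sum to more than $m-1$. By Table 1 this sum is at most $\tau$, so $1\approx2$ is crowded. The other strict order $W'$ must then supply three equations. It is therefore loose and has at least two cheapest gaps.

If $\delta_1+\delta_2=0$, then $W'$ has the same depths as $W$ and is crowded. If $\delta_1+\delta_2>0$, two cheapest gaps occur only when $W'$ is $2\succ1$ and $\delta_2=0$. The depths of $W'$ then sum to $\tau>m-1$, and it is again crowded. Both cases are contradictions.

*Step 2: $\theta$ is integral and satisfies (I′) or (II′).* Call a depth form in Table 1 *active* if its order is loose and its value at $\theta$ is a nonnegative integer. Also call the cost difference of two cheapest gaps of a loose order active. By Step 1, the active forms have rank four.

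*Case $\delta_2>0$.* Only the five depths can be active. Each of $\delta_1,\delta_2$ occurs in just one of them. So $\alpha_2-\delta_1$ and $\alpha_1-\delta_2$ are active, together with at least two of $\alpha_1,\alpha_2,\tau$. Thus $\theta$ is integral, $\alpha_2\ge\delta_1$ and $\alpha_1\ge\delta_2$. Since $2\succ1$ is loose, $\tau-\delta_2\le q$. This is (I′).

*Case $\delta_2<0$.* The candidates are $\alpha_1$, $\tau$, $\alpha_2-\delta_1$, $\alpha_2+\delta_2$, and, if it vanishes at $\theta$, the form $\delta_1+\delta_2$. The last three have rank two. So at least two of them are active, as are $\alpha_1$ and $\tau$. Thus $\theta$ is integral, $\alpha_1\ge0$ and $\tau\le q$. Either $\alpha_2-\delta_1$ is active, or its value equals that of the active form $\alpha_2+\delta_2$. Hence $\alpha_2\ge\delta_1$, and (I′) holds.

*Case $\delta_2=0$.* If $\delta_1>0$, then $\delta_1$ occurs only in the candidate $\alpha_2-\delta_1$, which is therefore active. Also, $\delta_2$ occurs only in candidates of $2\succ1$, which is therefore loose. The remaining active forms have rank three, so at least two of the numbers $\alpha_1,\alpha_2,\tau$ are nonnegative integers.

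If $\delta_1=0$, the two strict orders have the same depths. They are loose, because $1\approx2$ supplies at most two equations. The active forms have rank two modulo $\delta_1,\delta_2$, so again at least two of $\alpha_1,\alpha_2,\tau$ are nonnegative integers.

In both subcases $\theta$ is integral, $\alpha_2\ge\delta_1$, $\tau\ge0$ and $\alpha_2+\alpha_1^+\le q$. This gives (I′) if $\alpha_1\ge0$ and (II′) otherwise.

*Step 3: the listed profiles give facets.* Let $\theta$ be integral and satisfy (I′) or (II′). Table 1 shows that the orders in Table 2 are loose and that the forms listed there are active.

**Table 2.** Bases of active forms.

| Case | Loose orders, with loads | Active forms |
|---|---|---|
| (I′), $\delta_2\ge0$ | $1\succ2$: $\tau-\delta_1$; $\ 2\succ1$: $\tau-\delta_2$ | $\alpha_1,\ \alpha_2-\delta_1,\ \alpha_2,\ \alpha_1-\delta_2$ |
| (I′), $\delta_2<0$ | $1\succ2$: $\tau-\delta_1$; $\ 2\succ1$: $\tau+\delta_2$; $\ 1\approx2$: $\tau$ | $\alpha_1,\ \alpha_2-\delta_1,\ \alpha_2+\delta_2,\ \tau$ |
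| (II′) | $1\succ2$: $\alpha_2-\delta_1$; $\ 2\succ1$: $\alpha_2$; $\ 1\approx2$: $\tau$ | $\alpha_2-\delta_1,\ \alpha_2,\ \delta_2,\ \tau$ |

In each row the four forms are a basis of the lattice of integer linear forms. Lemma 4 therefore gives (R1) and (R2). If (R3) fails, then every loose order with a positive depth has exactly one, and it equals $q$. The four forms then take values in $\{0,q\}$, so $\theta\in q\mathbb Z^4$. For $\theta\notin q\mathbb Z^4$, Lemma 3 shows that the VI is an FDI. Both strict orders are loose, so (2) gives $g_{12}$ and $g_{21}$. The formula for $g_0$ is the price of the $m$ cheapest seats of $1\approx2$.

*Step 4: multiples of $q$ give no facet.* Let $\theta\in q\mathbb Z^4$ satisfy (I′) or (II′). All depths are multiples of $q$, and both strict orders are loose. By Theorem 1, every weak order on the face has one of three structures on $U$:

- all unfixed alternatives are tied;
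- none are tied, and all have cost $\mu_W$;
- exactly $m-1$ are tied, at cost $\mu_W-q$, and the last has cost $\mu_W$.

In each structure, the quantity
$$(m-2)\,c_\theta(j)+(m-1)\sum_{l\in U\setminus\{j\}}t_{jl}$$
is independent of $j\in U$. The difference of two such expressions vanishes on the face. It is not invariant, because $m\ge3$. So the face is not a facet. ∎

**Corollary 1.** *For $n\ge5$,*
$$f_2(n)=\frac{(n-2)(2n^3-29n+39)}{6}-14\qquad\text{and}\qquad f_1(n)=n-3.$$

*Proof.* For $\delta_1\ge|\delta_2|$, condition (I) says that $y_1=\alpha_1-\delta_2^+$ and $y_2=\alpha_2-\delta_1$ are nonnegative and that $y_1+y_2+\delta_1\le q$. By symmetry, the integer profiles in (I) correspond to the pairs $(y,\delta)\in\mathbb Z_{\ge0}^2\times\mathbb Z^2$ with $y_1+y_2+\|\delta\|_\infty\le q$. Adding the profiles in (II), the total is
$$\sum_{s=0}^q(s+1)(2q-2s+1)^2+2\sum_{w=1}^q w(2w+1)=\frac{(q+1)(2q^3+18q^2+25q+6)}{6}.$$
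Both conditions are homogeneous in $(\theta,q)$, so the excluded profiles are $q$ times the 17 solutions for $q=1$. Subtracting 17, adding the three axiomatic facets and substituting $q=n-3$ gives $f_2(n)$.

A Type 1 facet is proper, and it is also a Type 2 facet with $\alpha_2=\beta_2=-1$. It thus falls under (II), with $\alpha_1=\beta_1=w\in[q]$. For each such $w$, the inequality
$$w\sum_{j\ne1}t_{1j}-t(N\setminus\{1\})\le\tbinom{w+1}2$$
is valid, has this profile, and is tight for all three orders on $\{1,2\}$. It therefore coincides with (3), and it has Type 1. ∎

**Example 1.** For $n=5,6,7$ there are $58$, $184$ and $421$ Type 2 facets. The profile $\alpha=(1,1)$, $\beta=(2,2)$ gives, for every $n\ge5$, the FDI
$$\sum_{i=1}^2\sum_{j\in U}(x_{ij}+2x_{ji})-2(x_{12}+x_{21})-\sum_{j,j'\in U:\,j\ne j'}x_{jj'}\le 4m-1-\binom m2 .$$

### 4.3. Any Number of Fixed Alternatives

Suppose that $\delta\ge0$. Then the top gap is a cheapest gap of every $W$. Measured from it, the depth of the bucket containing $i\in K$ is the value at $W$ of the affine function
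$$H_i^\theta=\alpha_i+\sum_{l\in K\setminus\{i\}}(\alpha_l t_{il}-\delta_l p_{li}). \tag{4}$$
Call $i$ an *anchor* if $\alpha_i\ge\sum_{l\ne i}\max\{\delta_l,-\alpha_l\}$. The bucket of an anchor always has nonnegative depth.

Let $\Phi_\theta$ be the polyhedron of affine functions $\phi$ with $\phi(W)\le g_\theta(W)$ for all $W$. It is nonempty and contains no line, so it has a vertex. At a vertex, the tight orders affinely span $\mathbb R^{k(k-1)}$.

**Theorem 3 (Type $k$ FDIs).** *Let $\theta\ne0$ be an integer profile with $\delta\ge0$ and at least two anchors, and let $m\ge2+\sum_i\alpha_i^+$. Then (1) is an FDI for every vertex $\phi$ of $\Phi_\theta$.*

*Proof.* Every load is at most $\sum_i\alpha_i^+\le m-2$, and the bucket of an anchor is always marginal. Suppose that $c_{\theta'}$ is constant on the marginal positions of each tight order. For an anchor $i$, the function $H_i^{\theta'}$ then vanishes on all tight orders, and hence identically. The functions $1,t_{il},p_{li}$ are linearly independent, so $\alpha'=0$ and $\delta'_l=0$ for $l\ne i$. With two anchors we get $\theta'=0$, and Lemma 4 applies.

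Since $\theta\neq0$, the same argument shows that $H_i^\theta$ is nonzero at some tight order for some anchor $i$. That value is a positive integer depth, so (R3) holds. Lemma 3 completes the proof. ∎

**Theorem 4 (growth rate).** *For every fixed $k\ge2$, we have $f_k(n)=\Theta(n^{2k})$.*

*Proof.* For the lower bound, let $r=\lfloor(m-2)/(2k^2)\rfloor$ and take $n$ large enough that $r\ge1$. Every integer profile with $kr\le\alpha_i\le2kr$ and $0\le\delta_i\le r$ for all $i$ satisfies the hypotheses of Theorem 3. There are more than $r^{2k}$ such profiles, and they give distinct facets.

For the upper bound, consider the hyperplanes
$$c_\theta(z)-c_\theta(z')=s$$
in the space $\mathbb R^{2k}$ of profiles, where $z,z'$ are distinct positions of a common $W$ and $s$ is an integer with $|s|<m$. These $O(m)$ hyperplanes cut $\mathbb R^{2k}$ into $O(m^{2k})$ relatively open cells, counting all dimensions.

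Within a cell, all comparisons among the first $m$ seats of the positions of $W$ are constant. Hence so is the set of optimal extensions of $W$. By Theorem 1, a proper facet is determined by the cell containing its profile and by its set of tight orders. The number of possible sets of tight orders depends only on $k$, as does the number of facets that are not proper. ∎

By Theorem 2, every proper Type 2 facet has integer coefficients when scaled to $\gamma=1$. The next result shows that this property fails for three fixed alternatives. By Lemma 1, it then fails for every larger number as well.

**Theorem 5 (denominators in Type 3).** *For every integer $d\ge2$ and every $n\ge8d+16$, there is a proper Type 3 facet with profile*
$$\alpha=(3d+5,\ 3d+5,\ 2d+1),\qquad \delta=\big(2d+4,\ 2d+3+\tfrac1d,\ d\big).$$
*In particular, $d$ divides $\gamma$ in every integer inequality defining this facet.*

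*Proof.* See Appendix A. ∎

## 5. Further Insights and a Conjecture

We first locate the classes of Escobedo and Yasmin (2020) in Theorem 2. Up to exchanging the fixed alternatives, exactly eight of the listed profiles have entries in $\{0,\pm1\}$.

**Table 3.** The Type 2 profiles with unit entries.

| $(\alpha_1,\beta_1,\alpha_2,\beta_2)$ | Facet |
|---|---|
| $(1,1,-1,-1)$ | T1 |
| $(1,1,0,-1)$, $(1,1,-1,0)$ | T2-1, T2-2 |
| $(1,1,1,0)$, $(1,1,0,1)$ | T2-3, T2-4 |
| $(1,1,0,0)$ | T1 on $N\setminus\{2\}$ |
| $(1,1,1,1)$ | 2-partition inequality with parts $K$ and $U$ |
| $(1,0,0,1)$ | Inequality (5) |

The last profile is that of T2-0, which is an FDI only for $n=4$. For this profile, (3) reads
$$(n-3)\,x_{21}-x_{12}+\sum_{j\in U}(x_{1j}+x_{j2})-\sum_{j,j'\in U:\,j\ne j'}x_{jj'}\le2-\frac{(n-4)(n-5)}2. \tag{5}$$
Thus T2-0 becomes an FDI for every $n\ge4$ once the coefficient of $x_{21}$ is raised from $1$ to $n-3$.

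Escobedo and Yasmin asked whether a digraph omitted from their study can give a facet for some $n>4$ but not for $n=4$. Table 3 shows that, with two fixed alternatives, exactly two do. They are the known inequalities with profiles $(1,1,0,0)$ and $(1,1,1,1)$.

Theorem 3 also gives closed formulas. Let $k\ge3$ and $\delta=(0,\dots,0,1)$, and take integers $\alpha_1,\dots,\alpha_{k-1}\ge1$ and $\alpha_k\ge-1$. The first $k-1$ alternatives are anchors, and all depths are at least $-1$. Expanding (2) shows that $g_\theta$ is affine. Hence, for $m\ge2+\sum_i\alpha_i^+$, we obtain the FDI
$$\sum_{i\in K}\sum_{j\in U}\alpha_it_{ij}-t(U)-\sum_{1\le i<l\le k}\alpha_i\alpha_lt_{il}+\sum_{i<k}\alpha_ip_{ki}-\sum_{j\in U}p_{kj}\ \le\ \sum_{i\in K}\frac{\alpha_i(\alpha_i+1)}2 .$$
Up to relabeling and reversal, the choices $\alpha=(1,1,0)$ and $\alpha=(1,1,-1)$ give the eight inequalities in Conjecture 1 of Escobedo and Yasmin, for $n\ge7$. They report a computational verification for $5\le n\le10$.

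For $k\ge3$ we have determined only the order of growth of $f_k(n)$, and neither a full list nor a leading constant. Theorem 2 involves only linear conditions on the profile. The facets in Theorem 5, by contrast, arise from the quadratic equation $\delta_2\delta_3=\binom{\alpha_3+1}{2}$. This difference motivates the following.

**Conjecture 1.** *The function $f_3(n)$ does not agree with a quasi-polynomial for all large $n$.*

## Appendix A. Proof of Theorem 5

All $\delta_i$ are positive, so the top gap is the only cheapest gap of each $W$, and (4) applies. Every load is at most $\sum_i\alpha_i=8d+11\le m-2$. The bucket of alternative 2 always has an integer depth, which is at least $\alpha_2-\delta_1-\delta_3=1$. The bucket of alternative 1 always has depth at least $2-1/d>0$.

*Choice of $\phi$.* Write $vuw$ for the linear order $v\succ u\succ w$ on $K$. By (2),
$$g_\theta(vuw)+g_\theta(wuv)=C+E_u,$$
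where $C$ does not depend on the middle alternative $u$, and
$$E_u=G(\alpha_u)-G(\alpha_u-\delta_v)-G(\alpha_u-\delta_w)+G(\alpha_u-\delta_v-\delta_w).$$
For real $h\ge d$ we have $G(h)-G(h-d)=dh-\binom d2$. This gives $E_1=d\delta_2$ and $E_2=d\delta_1$. Since $\alpha_3<\delta_1$ and $\alpha_3<\delta_2$, we also have $E_3=G(2d+1)$. Therefore
$$E_1=E_3=2d^2+3d+1<2d^2+4d=E_2 .$$

Let $x^*\in P^3_{WO}$ have all coordinates $1/2$, and let $\phi$ be a vertex of $\Phi_\theta$ maximizing $\phi(x^*)$. The dual linear program minimizes $\sum_W\lambda_Wg_\theta(W)$ over the representations of $x^*$ as a convex combination of weak orders.

All tie indicators vanish at $x^*$, so only linear orders can occur in such a representation. The six linear orders are the vertices of an octahedron with center $x^*$, so each must receive the same weight as its reverse. Since $E_1=E_3<E_2$, both pairs $\{213,312\}$ and $\{231,132\}$ give optimal dual solutions. By complementary slackness, these four orders are tight. As $\phi$ is a vertex, the tight orders affinely span $\mathbb R^6$.

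*Conditions (R2) and (R3).* The bucket of alternative 2 gives (R3). Every tight order has an optimal extension with unfixed alternatives in the top gap and in the buckets of 1 and 2. Under the hypothesis of (R2), the functions $H_1^{\theta'}$ and $H_2^{\theta'}$ therefore vanish on all tight orders. As in the proof of Theorem 3, this gives $\theta'=0$.

*Condition (R1).* Suppose that $\sum_jc_{\theta'}(j)=\phi'$ on the face. Moving a spare alternative between the top gap and the bucket of 2 shows that $H_2^{\theta'}$ vanishes on all tight orders. Thus $\alpha'=0$ and $\delta_1'=\delta_3'=0$, so $c_{\theta'}(j)=\delta_2'\,p_{2j}$.

It remains to count the unfixed alternatives ranked behind 2 in optimal extensions of the four tight linear orders. For $312$ and $132$ there are none. For $213$ and $231$, the bucket of 3 has negative depth, and the bucket of 1 has depth $d+2-1/d$ and $2-1/d$, respectively. The counts are therefore $d+2$ and $2$. Since $\phi'$ is affine,
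$$(d+2)\,\delta_2'=\phi'(213)+\phi'(312)=2\phi'(x^*)=\phi'(231)+\phi'(132)=2\,\delta_2' .$$
Hence $\delta_2'=0$. Then $\theta'=0$, and $\phi'=0$ because it vanishes on all tight orders.

By Lemma 3, the inequality is an FDI. Its coefficient $\beta_2=5d+8+1/d$ has denominator $d$, which proves the last assertion. ∎

## References

Bancal, J.-D., Gisin, N., Pironio, S., 2010. Looking for symmetric Bell inequalities. arXiv:1004.4146.

Doignon, J.-P., Fiorini, S., 2001. Facets of the weak order polytope derived from the induced partition projection. *SIAM Journal on Discrete Mathematics* 15, 112–121.

Doignon, J.-P., Rexhep, S., 2016. Primary facets of order polytopes. *Journal of Mathematical Psychology* 75, 231–245.

Dutour, M., 2002. Computational methods for cones and polytopes with symmetry. arXiv:math/0201110.

Escobedo, A.R., Yasmin, R., 2020. Derivations of large classes of facet defining inequalities of the weak order polytope using ranking structures. arXiv:2008.03799.

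Fiorini, S., Fishburn, P.C., 2004. Weak order polytopes. *Discrete Mathematics* 275, 111–127.

Grötschel, M., Wakabayashi, Y., 1990. Facets of the clique partitioning polytope. *Mathematical Programming* 47, 367–387.

Oosten, M., Rutten, J.H.G.C., Spieksma, F.C.R., 2001. The clique partitioning problem: facets and patching facets. *Networks* 38, 209–226.

Regenwetter, M., Davis-Stober, C.P., 2012. Behavioral variability of choices versus structural inconsistency of preferences. *Psychological Review* 119, 408–416.
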